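# Online Detection of Structural Changes in High-dimensional Streams with Unknown Noise via a Complex LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The channels of a data stream often lie in a union of low-dimensional subspaces, and a broken linear relation among them signals an event. When noise levels are unknown and drift, a broken relation is hard to tell from a noisier sensor. We show that the two can be separated from windows whose length $n$ is logarithmic in the number $p$ of channels, even if the total rank of the signal far exceeds $n$. The method iterates a LASSO self-expression with complex ridge penalties. We assume bounded signals and Gaussian noise that is independent across channels, with unknown time-varying variances and bounded autocorrelation. If the signals have a stable self-expression with $\ell_1$-norm $K$, every noise variance is estimated at the rate $K\sqrt{\log p/n}$. No condition is placed on the number of subspaces or the angles between them. For loadings in general position, $2d+1$ channels per $d$-dimensional subspace give stability, whereas with $2d$ a complete change can be invisible. Under an excitation condition, the resulting online detector controls false alarms and finds every sufficiently large break of a sparse relation within $n$ steps. For bounded stability and excitation constants and $K^2\log p\le n\le\sqrt p/K^2$, the rate is minimax, both for estimation and for breaks of very sparse relations. With more redundancy, sparse cross-correlation of unknown pattern is also allowed.

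## 1 Introduction

Large sensor networks are monitored through the linear relations that tie their channels together. Flows in a pipe network balance, neighbouring electrodes record the same sources, and markers on one limb move together. The signals can vary widely in normal operation, so it is the failure of a relation that indicates a fault. Sensors also differ in quality and degrade over time. A useful monitor must distinguish a broken relation from a change in the noise, and must do so from few observations.

Xu et al. (2020) proposed dynamic sparse subspace learning (DSSL) for this task. They regress each channel on the others by the LASSO and segment the stream by dynamic programming. Their theory takes i.i.d. noise and lets the segment length grow with $p$ fixed. It shows that noise acts as a ridge penalty, so the fitted cost depends on the noise level as well as on the structure. They leave open heterogeneous, autocorrelated and cross-correlated noise, and the case of too few channels per subspace.

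Sparse subspace clustering (Elhamifar and Vidal, 2013) is the basis of DSSL. Its noisy theory (Wang and Xu, 2013; Soltanolkotabi et al., 2014) treats noise as a perturbation and needs well separated subspaces. Corrected LASSO estimators (Loh and Wainwright, 2012; Datta and Zou, 2017) remove the bias, but take the noise covariance as given or estimable from extra data. Subspace change detectors (Jiao et al., 2018; Xie et al., 2018; Jia et al., 2026) work with one low-rank signal rather than many subspaces.

Unknown noise variances are the subject of factor analysis. Anderson and Rubin (1956) gave an identifiability condition that requires $2d+1$ channels for $d$ factors. The general decomposition problem is NP-hard (Tunçel et al., 2022). Minimum trace factor analysis (Saunderson et al., 2012) and heteroskedastic PCA (Zhang et al., 2022; Zhou and Chen, 2023) succeed under incoherence. Kelner et al. (2024) rescale variables by iterated sparse regressions, using more samples than there are factors. These methods all exploit a low total rank. However, a short window of a stream with many subspaces typically has full rank $n$. Bing et al. (2020) allow many factors, but each must have two channels that load on it alone.

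We close this gap with an old idea moved into the complex plane. Tryon (1957) and Kaiser (see Kaiser, 1959) iterated the regression of each variable on the others, subtracting the current noise estimates each time. This real iteration has poles, and its convergence was studied numerically. We keep the estimates in the upper half-plane, add an imaginary $\ell_1$ penalty, and conjugate after each step. The error then obeys a linear recursion from any starting point. To our knowledge, this is the first method to estimate unknown noise variances from logarithmically many observations of a general union of subspaces.

Section 2 gives the model and the estimator, and Section 3 its finite-sample properties. Section 4 presents the detector and the lower bounds. Section 5 works out examples and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2 Structural Change-point Modeling via Complex Self-expression

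### 2.1 Illustration of the Noise Bias

Let $p$ channels carry the same unit-variance signal, each with noise variance $D$. Subtract a guess $\omega$ from the variances of the predictors, and regress one channel on the rest. With $e=D-\omega$, the population residual variance is
$$s=D+\frac{e}{e+p-1}.$$
Ordinary self-expression has $\omega=0$ and is biased for every sample size. Now take $\operatorname{Im}\omega>0$ and update $\omega$ to $\bar s$. The new error $e^+$ satisfies $1/e^+=-1-(p-1)/\bar e$, so
$$w=\frac{|\omega-D|^2}{\operatorname{Im}\omega}\ \ge\ |\omega-D|$$
is divided by exactly $p-1$ in each step. It tends to zero if and only if $p\ge3$. We show below that this behaviour survives in high dimension.

### 2.2 Notations and Basic Assumptions

We observe $Y_{jt}=X_{jt}+E_{jt}$ for channels $j=1,\dots,p$ and times $t=1,\dots,N$. Structural change-points $\tau_1<\dots<\tau_C$ divide time into segments. On a window of $n$ consecutive times, write
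$$S=YY'/n,\qquad L=XX'/n,\qquad \Psi=\mathbb E[EE']/n,\qquad D_j=\Psi_{jj},$$
and let $D=\operatorname{diag}(D_j)$. A *relation* on the window is a real vector $b$ with $X'b=0$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, $e_j$ is a coordinate vector, and $i=\sqrt{-1}$.

**Assumption A1** (Subspaces). *In each segment the channels form groups $P_l$ of sizes $p_l$, and $X_{jt}=a_j'\phi_l(t)$ for $j\in P_l$. The loadings $a_j$ of a group span $\mathbb R^{d_l}$. The functions $\phi_l$ are deterministic and arbitrary, except that $L_{jj}\le1$ on every window.*

The groups and their dimensions are unknown. Their basis functions may be arbitrarily correlated.

**Assumption A2** (Stable self-expression with constants $K,\Lambda$). *In each segment there are coefficients $\beta_{jk}$ with $\beta_{jj}=0$, and numbers $u_j\in[1,\Lambda]$, such that for all $j$ and $t$,*
$$X_{jt}=\sum_k\beta_{jk}X_{kt},\qquad 1+\sum_k|\beta_{jk}|\le K,\qquad 1+\sum_k\beta_{jk}^2u_k\le u_j .$$

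The first condition is the self-expressive assumption of DSSL. The last holds for some $\Lambda$ exactly when the matrix $Q=(\beta_{jk}^2)$ has spectral radius below one.

**Assumption A3** (Noise). *The noise is jointly Gaussian and centered. On every window, each row of $E$ has an $n\times n$ covariance matrix $\preceq I_n$. Unless stated otherwise, the rows are independent.*

Each channel may thus have its own nonstationary, autocorrelated noise. The *leverage* of $j\in P_l$ is $a_j'(\sum_{k\in P_l}a_ka_k')^{-1}a_j$. Let $h_l$ be the largest leverage in group $l$.

**Proposition 1.** *Assume A1.*

(1) *If in each group $p_l\ge2d_l+1$ and any $d_l$ loadings are linearly independent, then A2 holds. Each group has its own finite constants, depending only on its loadings, and $K,\Lambda$ are their maxima.*

(2) *If all $h_l\le h<1/2$, then A2 holds with $\Lambda=(1-h)/(1-2h)$ and $K=1+\max_l\sqrt{2p_lh_l}$.*

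The proof is in Appendix A. For well-spread loadings, meaning $h_l=O(d_l/p_l)$ and $h_l\le1/3$, we get $\Lambda=2$ and $K=O(\sqrt d)$, where $d=\max_l d_l$.

### 2.3 Model Formulation

Fix $\eta>0$ and guesses $\omega_1,\dots,\omega_p$ with positive imaginary parts. The *complex LASSO* for channel $j$ finds $v\in\mathbb C^p$ with $v_j=1$, and $s_j\in\mathbb C$, such that
$$Sv-\sum_{k\ne j}\omega_kv_ke_k-i\eta\|v\|_1z=s_je_j. \tag{1}$$
Here $z_k=v_k/|v_k|$ if $v_k\neq0$, and $|z_k|\le1$ otherwise. The real parts of the $\omega_k$ undo the ridge caused by noise. That subtraction would make an ordinary LASSO nonconvex, but (1) is a monotone equation.

**Algorithm 1.** Start from $\omega_j=i$ for all $j$. In each of $M$ rounds, solve (1) for every $j$ and then set every $\omega_j\leftarrow\bar s_j$. Return $\hat D_j=\operatorname{Re}\omega_j$.

We treat the convex programs in this paper as solved exactly.

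## 3 Finite-sample Properties

Our first result is deterministic and assumes no model.

**Theorem 1.** *Let $S$ be any real symmetric matrix.*

(1) *Equation (1) determines $(v,s_j)$ uniquely, $v$ is the minimizer of a convex program, and $\operatorname{Im}s_j<0$.*

(2) *Let $D$ be any real diagonal matrix. Put $w_k=|\omega_k-D_k|^2/\operatorname{Im}\omega_k$, and define $w_j^+$ in the same way from $\bar s_j$. For every real $b$ with $b_j=1$,*
$$w_j^+\le\sum_{k\ne j}b_k^2w_k+\Big(\sqrt\eta\,\|b\|_1+\frac{\|(S-D)b\|_\infty}{\sqrt\eta}\Big)^2. \tag{2}$$

The proof is in Appendix B. Geometrically, $w_k$ is the diameter of the circle through $\omega_k$ tangent to the real axis at $D_k$, and (2) is in the spirit of Julia's lemma in complex analysis. The algorithm never has to find $b$. Channels outside the support of $b$ do not enter the first term, however wrong their guesses are.

From now on, $1\le x\le n$ and $\delta=11\sqrt{x/n}$.

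**Theorem 2.** *Assume A1 and A3 on a window inside one segment. Each statement below holds with probability at least $1-14p^2e^{-x}$, jointly with $\|S-L-\Psi\|_{\max}\le\delta$.*

(1) *Let $T$ be a set of channels that satisfies A2 by itself. Suppose each noise row in $T$ is independent of all other rows; the rows outside $T$ may depend on one another. If $\eta=\delta/K$ and $M\ge\Lambda\log n$, then*
$$\max_{j\in T}|\hat D_j-D_j|\le8\Lambda K\delta .$$

(2) *Let the loadings be arbitrary, with all $p_l\le P$, and let $0<\gamma\le1$. If $\eta=\delta/\sqrt P$ and $M\ge(2/\gamma)\log n$, then all but at most $(2+\gamma)d_l$ channels of each group satisfy $|\hat D_j-D_j|\le18\delta\sqrt P/\gamma$.*

The proof is in Appendix C. For well-spread loadings, part (1) gives an error of order $\sqrt{d\log p/n}$. It involves no restricted eigenvalue, affinity, eigengap or total rank. When $T$ contains all channels, $S-\hat D$ estimates the noise-free Gram matrix entry by entry. Part (2) drops A2, at the price of about $2d_l$ channels per group.

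The local form of part (1) also lets us treat cross-correlation. Call two channels *neighbours* if their noise rows are dependent, and suppose each has at most $\Delta\ge1$ neighbours. The pattern is unknown.

For each pair $j\le k$, repeat the following $\lceil4x\rceil$ times. Keep each channel independently with probability $q=1/(64\Delta)$, append the channel $(Y_j+Y_k)/2$, and run Algorithm 1. Let $m_{jk}$ be the median of the estimates for the appended channel, and put
$$\hat\Psi_{jk}=2m_{jk}-(m_{jj}+m_{kk})/2 .$$

**Theorem 3.** *There are absolute constants $c,C_0>0$ with the following property. Assume A1 and A3 on a window inside one segment, with at most $\Delta$ neighbours per channel in place of independence. Suppose all $h_l\le c/(\Delta^2\log 2p)$. Use $K=1+5\max_l\sqrt{p_lh_l}$, $\eta=\delta/K$ and $M\ge2\log n$. Then, with probability at least $1-C_0xp^4e^{-x}$,*
$$\|S-\hat\Psi-L\|_{\max}\le49K\delta .$$

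The proof is in Appendix D. Sparse cross-correlation requires larger groups in this theorem, but no longer windows.

## 4 Online Detection via Debiased Gram Matrices

### 4.1 The Detection Algorithm

At time $t$ we compare the windows $I=(t-2n,t-n]$ and $J=(t-n,t]$. A basis function that is silent on $I$ and active on $J$ produces the same data as a structural change. Some condition must therefore exclude this.

**Assumption A4** (Excitation with constant $\mu\ge1$). *If $I\cup J$ lies in one segment, then $L_J\preceq\mu L_I+F$ for a symmetric $F$ with $\|F\|_{\max}\le2\mu\delta$.*

For example, let the signal vectors be independent and centered Gaussian, with covariances varying arbitrarily between $\Sigma/\mu$ and $\Sigma$, where all $\Sigma_{jj}\le1/2$. Then Lemma 1 below gives A4 with high probability, whatever the rank of $\Sigma$.

**Algorithm 2.** Put $\varepsilon=8\Lambda K\delta$. At each time $t$ at least $2n$ steps after the start or the last alarm:

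1. Compute $\hat L=S-\hat D$ on $I$ and on $J$ by Algorithm 1, with $\eta=\delta/K$ and $M=\lceil\Lambda\log n\rceil$.
2. Compute
$$G_t=\max\big\{\langle\hat L_J-\mu\hat L_I,Z\rangle-4\mu\delta\|Z\|_1:\ Z\succeq0,\ \operatorname{tr}Z=1\big\}.$$
3. Raise an alarm if $G_t>2\mu\varepsilon$.

Step 2 is the sparse PCA relaxation of d'Aspremont et al. (2007), used for testing by Berthet and Rigollet (2013). The algorithm needs only the last $2n$ observations, and its work per step does not grow with $t$.

A change at $\tau$ *breaks the relation $b$ by $\vartheta$* if $\|b\|_2=1$, $b$ is a relation on $(\tau-n,\tau]$, and $b'Lb\ge\vartheta$ on $(\tau,\tau+n]$.

**Theorem 4.** *Assume A1–A4, let $0<\alpha<1$, and let $x=\log(14p^2N/\alpha)\le n$. With probability at least $1-\alpha$, both statements hold.*

(1) *No alarm is raised at a time when $I\cup J$ lies in one segment.*

(2) *Suppose all segments have length at least $2n$, and each change breaks some relation $b$ by more than*
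$$32\mu\delta\,\big(\|b\|_1^2+\Lambda K\big). \tag{3}$$
*Then there is exactly one alarm in each $(\tau_c,\tau_c+n]$, and there are no others.*

*Under A4 and the assumptions of Theorem 3, use $\hat\Psi$ for $\hat D$, and $(49K\delta,0)$ for $(\delta,\varepsilon)$ in steps 2 and 3. For any $1\le x\le n$, both statements then hold with probability at least $1-C_0Nxp^4e^{-x}$, with (3) replaced by $294\mu K\delta\|b\|_1^2$.*

The proof is in Appendix E. A break of size $\vartheta$ is found with a window, and hence a delay, of order
$$\mu^2(\|b\|_1^2+\Lambda K)^2\,\vartheta^{-2}\log(pN/\alpha).$$
Changes in the noise allowed by A3 cause no alarm. With known variances one could take $\varepsilon=0$, so the term $\Lambda K$ is the whole price of not knowing them. The next theorem shows that the factor $K$ and the number $2d+1$ are both needed.

**Theorem 5.**

(1) *For every $d$, there are two $2d\times d$ loading matrices with complementary column spaces, in each of which any $d$ rows are independent, and two sets of noise variances in $[1/4,5/8]$, with the following property. For i.i.d. standard Gaussian $\phi(t)$, the two models give the stream the same law.*

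(2) *Fix $\alpha\in(0,1)$. Let $p\to\infty$, $K\ge2$, $K^2\log p\le n\le\sqrt p/K^2$ and $N=2n$. Consider streams satisfying A1–A4 with constants $K$, $\Lambda=2$, $\mu=1$ and $x$ as in Theorem 4. Put $\vartheta=\frac K{64}\sqrt{\log p/n}$.*

- *Suppose a procedure raises an alarm with probability at most $\alpha$ on every such stream without a structural change. Then on some such stream whose change at time $n$ breaks a coordinate vector by $\vartheta$, it raises an alarm with probability at most $\alpha+o(1)$.*
- *Every estimator of $D$ on a window errs by at least $\vartheta$ in some coordinate, with probability at least $1/2-o(1)$, on some such stream.*

The proof is in Appendix F. Part (1) is a concrete form of the classical non-identifiability below the Anderson–Rubin bound. It shows that the requirement $p_l>d_l$ of DSSL is insufficient once the variances are unknown and may change. In the range of part (2), Theorem 2(1) is minimax up to a constant, and so is Theorem 4 for relations with $\|b\|_1^2=O(K)$.

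### 4.2 Parameter Selection

The detector needs only upper bounds on $K$, $\Lambda$ and $\mu$. It needs no training data, group labels or dimensions. The window length is read from (3), given the smallest break of interest. If no bound on $K$ is available, Algorithm 1 can use $\eta=\delta$, and the proof of Theorem 2(1) then gives the error bound $6\Lambda K^2\delta$. We have not optimized the numerical constants.

## 5 Case Studies

The examples here are analytical. We report no numerical experiments.

**Case I: random loadings.** Let the loadings be independent standard Gaussian vectors, with $p_l\ge5d_l+20y$ for some $y>0$. The minimum-norm expression of a channel by the rest of its group has $\|\beta_j\|_2^2\sim\chi^2_{d_l}/\chi^2_{p_l-d_l}$.

We use the chi-square bounds quoted in Lemma 1. With probability at least $1-2pe^{-y}$, every numerator is at most $1.5d_l+4y$, and every denominator is at least $\frac78(p_l-d_l)-8y$. Hence $\|\beta_j\|_2^2\le1/2$ and $\|\beta_j\|_1^2\le5d_l+14y$. So A2 holds with $\Lambda=2$ and $K=1+\sqrt{5d+14y}$.

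Taking $y\asymp\log p$, all variances are learned once $n\gg(d+\log p)\log p$. This holds for any basis functions allowed by A1, even when the total rank is proportional to $p$.

**Case II: one faulty channel.** In the setting of Case I, let the loading of one channel change, with A2 and A4 still in force. Suppose this adds a term of mean square $\vartheta$ to its signal over the next $n$ steps. Applying (3) to its old self-expression shows that the change is detected once $\vartheta>32\mu\delta(K^2+3K)$. For fixed $d$, $\mu$ and $\vartheta$, the delay is polylogarithmic in $pN/\alpha$.

## 6 Discussion and Conclusions

We have shown that complex self-expression separates structure from unknown noise in short windows. It handles heterogeneous and autocorrelated Gaussian noise at the threshold of $2d+1$ channels per subspace, and sparse cross-correlation with more channels.

Several limitations remain. The errors are absolute, in units where signals and noise are bounded by one, so relative accuracy for a very quiet sensor needs longer windows. The constants in Proposition 1(1) can be large for nearly degenerate loadings. Our lower bound is in terms of $K$ rather than $d$, and it does not address the dependence on $\Lambda$, $\mu$ or $\|b\|_1^2$. Dense cross-correlation and nonlinear manifolds are left open.

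## Supplementary Materials

### Appendix A: Proof of Proposition 1

Fix a group and numbers $c_j>0$. Let $H$ be the orthogonal projector onto the column space of the matrix with rows $a_j'/\sqrt{c_j}$, and suppose all $H_{jj}<1$. For $k\ne j$ put
$$\beta_{jk}=\frac{H_{jk}\sqrt{c_j/c_k}}{1-H_{jj}} .$$
Since $H$ fixes that matrix, $a_j=\sum_k\beta_{jk}a_k$. Since $\sum_{k\ne j}H_{jk}^2=H_{jj}(1-H_{jj})$,
$$\sum_k\beta_{jk}^2c_k=\frac{H_{jj}}{1-H_{jj}}\,c_j .$$
If all these ratios are at most $\lambda<1$, then $u_j=c_j/((1-\lambda)\min_kc_k)$ satisfies the last inequality of A2.

For (2), take $c_j=1$ and $\lambda=h/(1-h)$, and use $\|\beta_j\|_1^2\le p_l\|\beta_j\|_2^2\le2p_lh_l$.

For (1), we use Forster's (2002) theorem. If any $d_l$ of the vectors are independent, some invertible $G$ satisfies
$$\sum_j\frac{(Ga_j)(Ga_j)'}{\|Ga_j\|_2^2}=\frac{p_l}{d_l}I .$$
Taking $c_j=\|Ga_j\|_2^2$ gives $H_{jj}=d_l/p_l$, so $\lambda=d_l/(p_l-d_l)<1$. ∎

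### Appendix B: Proof of Theorem 1

(1) Let $\nu=(v_k)_{k\ne j}$, and give $\mathbb C^{p-1}$ the real inner product $\operatorname{Re}\nu^*\tilde\nu$. Put $y_k=\operatorname{Im}\omega_k$ and $A=S_{-j,-j}-\operatorname{diag}(\operatorname{Re}\omega_k)$, and define
$$f(\nu)=\frac12\sum_{k\ne j}y_k|\nu_k|^2+\frac\eta2(1+\|\nu\|_1)^2 .$$
The coordinates $k\neq j$ of (1) say that $-i(A\nu+S_{-j,j})\in\partial f(\nu)$.

The function $f$ is finite and strongly convex. The map $\nu\mapsto iA\nu$ is skew, because $\nu^*A\nu$ is real. Hence $\partial f+iA$ is maximal monotone (Rockafellar, 1970) and strongly monotone, so it takes each value at exactly one point. This determines $v$, and coordinate $j$ of (1) then determines $s_j$.

Let $f^\star$ be the convex conjugate of $f$. By the Fenchel–Young inequality, the convex function
$$f(\nu)+f^\star\big(-i(A\nu+S_{-j,j})\big)+\operatorname{Re}(i\nu^*S_{-j,j})$$
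is nonnegative and vanishes exactly at the solution.

Finally, multiply (1) by $v^*$. Since $v^*Sv$ is real and $v^*z=\|v\|_1$,
$$-\operatorname{Im}s_j=\sum_{k\ne j}y_k|v_k|^2+\eta\|v\|_1^2>0. \tag{4}$$

(2) Multiply (1) by $b'$, and write $b'S=b'D+\xi'$ with $\xi=(S-D)b$. As $b_j=v_j=1$,
$$s_j-D_j=\sum_{k\ne j}b_k(D_k-\omega_k)v_k+\xi'v-i\eta\|v\|_1b'z .$$
Therefore
$$|s_j-D_j|\le\sum_{k\ne j}|b_k|\sqrt{w_k}\cdot\sqrt{y_k}\,|v_k|+\Big(\frac{\|\xi\|_\infty}{\sqrt\eta}+\sqrt\eta\|b\|_1\Big)\sqrt\eta\,\|v\|_1 .$$
By Cauchy–Schwarz and (4), $|s_j-D_j|^2$ is at most $-\operatorname{Im}s_j$ times the right side of (2). ∎

### Appendix C: Proof of Theorem 2

**Lemma 1.** *Let $g,\tilde g\in\mathbb R^n$ be jointly Gaussian and centered, each with covariance $\preceq I$, and let $f$ be fixed with $\|f\|_2^2\le n$. Then $|f'g|\le\sqrt{2nx}$ with probability at least $1-2e^{-x}$, and $|g'\tilde g-\mathbb Eg'\tilde g|\le8\sqrt{nx}$ with probability at least $1-4e^{-x}$.*

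*Proof.* The first claim is the Gaussian tail bound. For the second we use Laurent and Massart (2000, Lemma 1). For $c_t\ge0$ and independent standard normal $\zeta_t$, the sum $\sum c_t(\zeta_t^2-1)$ exceeds $2\|c\|_2\sqrt x+2\|c\|_\infty x$ with probability at most $e^{-x}$. It falls below $-2\|c\|_2\sqrt x$ with probability at most $e^{-x}$.

Apply this to both terms of $4g'\tilde g=\|g+\tilde g\|_2^2-\|g-\tilde g\|_2^2$, where all $c_t\le4$, and use $x\le n$. ∎

Each entry of $n(S-L-\Psi)$ consists of two terms of the first kind and one of the second. Thus $\|S-L-\Psi\|_{\max}\le\delta$ with probability at least $1-8p^2e^{-x}$, whatever the dependence between rows.

**Part (1).** For $j\in T$ let $b_j=e_j-\sum_k\beta_{jk}e_k$, a relation supported on $T$. The vector $g=E'b_j/\|b_j\|_2$ has covariance $\preceq I$. View the rows $X_k,E_k$ as vectors in $\mathbb R^n$. Since $Y'b_j=E'b_j$, and rows in $T$ are independent of all others, for every channel $k$,
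$$\big((S-D)b_j\big)_k=\frac{\|b_j\|_2}{n}\big(X_k'g+E_k'g-\mathbb E E_k'g\big).$$
By Lemma 1, with probability at least $1-6p^2e^{-x}$,
$$\|(S-D)b_j\|_\infty\le\delta\|b_j\|_2\quad\text{for all }j\in T. \tag{5}$$

With $\eta=\delta/K$, the last term of (2) is at most
$$\delta K(1+\|b_j\|_2)^2\le2\delta K\big(2+(Q\mathbf 1)_j\big).$$
Initially $w_j=1+D_j^2\le2$. Since $Q$ is nonnegative, after $M$ rounds the vector $w=(w_j)_{j\in T}$ satisfies
$$w\le2Q^M\mathbf 1+2\delta K\sum_{m\ge0}Q^m(2\cdot\mathbf 1+Q\mathbf 1).$$

A2 gives $\mathbf 1\le u-Qu$. Hence $\sum_mQ^m\mathbf 1\le u$ and $Q^M\mathbf 1\le(1-1/\Lambda)^Mu\le u/n\le\delta u$. So $|\hat D_j-D_j|\le w_j\le\Lambda(2\delta+6\delta K)\le8\Lambda K\delta$.

**Part (2).** The next lemma is a version of the leverage reweighting of Cohen et al. (2015).

**Lemma 2.** *Let $a_1,\dots,a_P\in\mathbb R^d$ and $\lambda=1/(1+\gamma)$. There are an index set $T$ and numbers $c_j\ge1$, $j\in T$, with two properties. All but at most $(2+\gamma)d$ indices lie in $T$ and have $c_j=1$. Each $j\in T$ has an expression $a_j=\sum_{k\in T\setminus\{j\}}\beta_{jk}a_k$ with $\sum_k\beta_{jk}^2c_k\le\lambda c_j$.*

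*Proof.* Let $h=1/(2+\gamma)$. For $\epsilon>0$ put $W=\epsilon I+\sum_j\pi_ja_ja_j'$, and minimize $\log\det W-h\sum_j\log\pi_j$ over $\pi\in(0,1]^P$. The minimum exists because the objective tends to infinity as any $\pi_j\to0$.

At the minimum, $\pi_ja_j'W^{-1}a_j\le h$, with equality when $\pi_j<1$. These quantities sum to at most $d$, so at most $d/h$ weights are below one. By the Sherman–Morrison formula,
$$\min_\beta\Big\{\sum_{k\ne j}\frac{\beta_k^2}{\pi_k}+\frac1\epsilon\Big\|a_j-\sum_{k\ne j}\beta_ka_k\Big\|_2^2\Big\}=a_j'(W-\pi_ja_ja_j')^{-1}a_j\le\frac\lambda{\pi_j}.$$

Let $\epsilon\to0$ along a sequence on which $\{j:\pi_j<1\}$ is constant and $\pi\to\pi^*$. Put $T=\{j:\pi_j^*>0\}$ and $c_j=1/\pi_j^*$. For $j\in T$ the minimizers are bounded. Any limit point vanishes outside $T$, expresses $a_j$ exactly, and satisfies the stated inequality. ∎

Apply Lemma 2 in each group. The resulting relations satisfy $\|b_j\|_2^2\le2c_j$ and $\|b_j\|_1^2\le P\|b_j\|_2^2$, and (5) holds as before. With $\eta=\delta/\sqrt P$, the last term of (2) is at most $8\delta\sqrt P\,c_j$. By induction,
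$$w_j\le c_j\Big(2\lambda^M+\frac{8\delta\sqrt P}{1-\lambda}\Big).$$
Since $1-\lambda\ge\gamma/2$, this is at most $18\delta\sqrt P/\gamma$ when $c_j=1$. ∎

### Appendix D: Proof of Theorem 3

We use the matrix Chernoff bounds of Tropp (2012). Let $V$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\rho$.

- If $\mathbb EV\succeq mI$, then $\Pr(\lambda_{\min}(V)\le3m/4)\le de^{-m/(32\rho)}$.
- If $\mathbb EV\preceq mI$, then $\Pr(\lambda_{\max}(V)\ge6m)\le d\,2^{-6m/\rho}$.

Consider one run. Let $R$ be the set of kept channels, and let $R_0$ consist of those with no neighbour in $R$. Groups with $d_l=0$ are expressed by zero coefficients. In any other group, change basis so that $\sum_{k\in P_l} a_ka_k'=I$. Then $\|a_k\|_2^2\le h_l$ and $p_l\ge1/h_l$.

Split the edges of the neighbour graph into at most $2\Delta$ matchings. For each matching, sum $a_ka_k'$ over the channels $k\in P_l$ such that $k$ and its partner are both kept. This is a sum of independent terms, one per edge, of norm at most $2h_l$. Its mean is $\preceq q^2I$.

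For small $c$, the Chernoff bounds and a union bound give the following in all groups at once, with probability at least $15/16$:

- $|R\cap P_l|\le6qp_l$;
- $\sum_{k\in R\cap P_l}a_ka_k'\succeq\frac34qI$;
- each matching sum is $\preceq6q^2I$.

Every channel of $R\setminus R_0$ appears in some matching sum. Hence
$$\sum_{k\in R_0\cap P_l}a_ka_k'\succeq\Big(\frac34q-12\Delta q^2\Big)I\succeq\frac q2I .$$
For small $c$ we also have $h_l\le q/8$. So each channel of the group has an expression by the other channels of $R_0\cap P_l$ with
$$\|\beta\|_2^2\le4h_l/q\le1/2,\qquad\|\beta\|_1^2\le24p_lh_l .$$
By convexity, the appended channel has an expression with $\|\beta\|_2^2\le1/2$ and $\|\beta\|_1\le K-1$.

With probability at least $1-2(\Delta+1)q\ge15/16$, the set $R$ avoids $j$, $k$ and their neighbours. Call the run good if this and the events above occur. In a good run, Theorem 2(1) applies with $\Lambda=2$ and with $T$ consisting of $R_0$ and the appended channel. It estimates $(\Psi_{jj}+2\Psi_{jk}+\Psi_{kk})/4$ within $16K\delta$, except with probability $14(p+1)^2e^{-x}$.

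Runs are good independently, each with probability at least $7/8$. By Hoeffding's inequality, most runs for a given pair are good, except with probability $e^{-x}$. A union bound over pairs and runs shows that every median is accurate within $16K\delta$. Thus $\|\hat\Psi-\Psi\|_{\max}\le48K\delta$. Adding $\|S-L-\Psi\|_{\max}\le\delta$ completes the proof. ∎

### Appendix E: Proof of Theorem 4

There are at most $N$ windows. By Theorem 2(1), with probability at least $1-\alpha$, every window inside a segment satisfies
$$|\langle\hat L-L,Z\rangle|\le\delta\|Z\|_1+\varepsilon\quad\text{for all }Z\succeq0\text{ with }\operatorname{tr}Z=1 .$$

If $I\cup J$ lies in one segment, A4 gives $\langle L_J-\mu L_I,Z\rangle\le2\mu\delta\|Z\|_1$. Since $1+\mu\le2\mu$, we obtain $G_t\le2\mu\varepsilon$. This proves (1).

At $t=\tau_c+n$, each of $I$ and $J$ lies in a segment. Taking $Z=bb'$ gives
$$G_t\ge b'L_Jb-6\mu\delta\|b\|_1^2-2\mu\varepsilon ,$$
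which exceeds $2\mu\varepsilon$ by (3).

By induction, the previous alarm, if there is one, lies in $(\tau_{c-1},\tau_{c-1}+n]$. Later tests use only data after that alarm, so none fires up to time $\tau_c$. Since $\tau_c-\tau_{c-1}\ge2n$, the test at $\tau_c+n$ is performed unless an alarm has already occurred after $\tau_c$. This proves (2).

For cross-correlated noise, Theorem 3 gives the first display with $(49K\delta,0)$ in place of $(\delta,\varepsilon)$. The rest is unchanged. ∎

### Appendix F: Proof of Theorem 5

(1) Choose $O\in SO(d)$ with all minors nonzero. Such a matrix exists, because each minor is analytic on the connected group $SO(d)$ and is nonzero at some signed permutation. For $c^2\in\{2,1/2\}$ let
$$A_c=\frac12\begin{pmatrix}cI\\c^{-1}O\end{pmatrix},\qquad D_c=\frac14\begin{pmatrix}(3-c^2)I&0\\0&(3-c^{-2})I\end{pmatrix}.$$
Any $d$ rows of $A_c$ are independent. The column spaces $\{(y,Oy/2)\}$ and $\{(y,2Oy)\}$ are complementary. The covariance $A_cA_c'+D_c$ does not depend on $c$.

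(2) We hide a sparse regression inside the noise, a device familiar from Verzelen (2012). Use channel $0$ and $r=\lfloor(p-1)/3\rfloor$ triples, and let any remaining channels be pure noise. All noise is white. The channels of triple $k$ share the signal $\phi_k(t)$, drawn i.i.d. from $N(0,1/4)$, and have noise variance $3/4$. Put
$$\theta=\tfrac12\sqrt{\log p/n},\qquad s=\lfloor(K-1)/\theta\rfloor .$$
Then $K\theta/4\le s\theta^2\le1/2$ and $s\le2p^{1/4}$.

Up to time $n$, channel $0$ has zero signal and noise variance $1/2-s\theta^2/4$. After time $n$ there are two hypotheses.

- Under the null, its signal stays zero and its noise variance becomes $1/2$.
- Under the alternative, its noise is unchanged and its signal becomes $\theta\sum_{k\in U}\phi_k(t)$. The set $U$ contains one uniformly chosen triple from each of $s$ disjoint blocks of $\lfloor r/s\rfloor$ triples.

*The assumptions hold.* Each channel of a triple is the average of the other two, and channel $0$ is expressed by one channel from each triple in $U$. So A2 holds with $u_j=2$. The bounds in A1 hold with probability $1-o(1)$ by chi-square tails, since $4\log p\le n\le\sqrt p$. Under the null, A4 holds with probability $1-o(1)$ by Lemma 1. Under the alternative it is vacuous. Finally, with probability $1-o(1)$, the alternative breaks $e_0$ by at least $s\theta^2/8\ge\vartheta$.

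*The laws are close.* The likelihood ratio depends only on channel $0$ and the triple averages after time $n$. After standardization these are independent standard normal variables under the null. Under the alternative their covariance is $I+M_U$, where $M_U=\frac\theta2(e_0\mathbf 1_U'+\mathbf 1_Ue_0')$.

Let $\tilde U$ be an independent copy of $U$. The Gaussian second-moment formula gives
$$1+\chi^2=\mathbb E\det(I-M_UM_{\tilde U})^{-n/2}=\mathbb E\Big(1-\frac{\theta^2}4|U\cap\tilde U|\Big)^{-n}.$$
The overlap is binomial, and $(1-y)^{-1}\le e^{2y}$ for $0\le y\le1/2$. Therefore
$$1+\chi^2\le\mathbb E\,p^{|U\cap\tilde U|/8}\le\Big(1+\frac{p^{1/8}}{\lfloor r/s\rfloor}\Big)^s\to1 .$$

The total variation distance thus tends to zero. Any procedure as in the statement raises an alarm with probability at most $\alpha+o(1)$ under the null mixture, and hence under the alternative mixture. The same bound then holds for some admissible deterministic signal under the alternative.

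On the second window, $D_0$ differs between the hypotheses by $s\theta^2/4\ge2\vartheta$. The two-point argument gives the estimation bound. ∎
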